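# Power-law forgetting of the training set in on-line Hebbian learning from unrealizable teachers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron which learns on-line from a restricted training set, with weight decay, keeps losing and regaining individual examples. We determine how long it retains them, for Hebbian learning from reversed wedge teachers with or without output noise. Although the order parameters relax exponentially, the fraction of examples that survive a time $t$ without a single error decays as $t^{-\theta}$. We obtain the exponent, the corrections and the amplitude, and prove that this law holds up to all times polynomial in the system size $N$. The last example is lost after a Fréchet distributed time of order $N^{1/\theta+o(1)}$. The exponent separates structural mismatch from data noise: for a noiseless teacher with a wide wedge it takes the same value as for random labels, however small the mismatch.

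---

When the number of training examples is proportional to the number of weights, an on-line learner has to recycle its data, and the training set acts as quenched disorder. General formalisms for this regime were developed in, e.g., [1–3]. Hebbian learning can be solved in closed form, as Rae, Sollich and Coolen [4] showed for teachers with output noise. Inoue and Coolen [5] extended the solution to a teacher with a reversed wedge transfer function [6, 7], which no perceptron student can reproduce. They found that this structural mismatch enters the order parameters through a single number, as noise does, but that the student field distribution tells the two apart. The results of [4, 5] refer to one instant of time. They say how many examples are misclassified, but not whether these are always the same ones. Questions of this second kind are known in statistical physics as persistence problems [8]. In machine learning they are studied empirically by recording 'forgetting events' [9, 10], and in [11] a scaling law for the number of retained patterns is derived from an assumed power-law profile of exposures. To our knowledge the question has not been raised for the solvable Hebbian model, in which all examples are sampled equally often. In this letter we ask how long the student of [5] goes on classifying a training example correctly, and whether the answer depends on the reason for which the task is unrealizable.

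We consider $p=\alpha N$ independent uniform inputs $\boldsymbol\xi^\mu\in\{-1,1\}^N$ and a teacher vector with $\mathbf B^2=1$ and $\max_i|B_i|=O(N^{-1/2})$. The label $T^\mu$ is $\mathrm{sgn}[y(a-y)(a+y)]$ at $y=y^\mu\equiv\mathbf B\cdot\boldsymbol\xi^\mu$, flipped independently with probability $\lambda\in[0,\frac12]$. Here $0\le a\le\infty$, and $\mathrm{sgn}[0]$ may be either sign. The choice $\lambda=0$ gives the teacher of [5], and $a=\infty$ gives the noisy perceptron of [4]. The student follows

$$
\mathbf J(\ell+1)=\sigma\mathbf J(\ell)+\frac{\eta}{N}T^{\nu(\ell)}\boldsymbol\xi^{\nu(\ell)},\qquad \sigma=1-\frac{\gamma}{N},\tag{1}
$$

with $\eta,\gamma>0$ and with independent uniform indices $\nu(\ell)\in\{1,\dots,p\}$. We let training start in the remote past, so that at $\ell=0$ the student is in its stationary state. The strength of the Hebbian signal is

$$
\rho=\lim_{N\to\infty}\langle Ty\rangle=(1-2\lambda)\sqrt{2/\pi}\,\big(1-2e^{-a^2/2}\big),
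$$

which changes sign at $a_{\rm c2}=\sqrt{2\log2}$. The stability $X_\mu(\ell)=T^\mu\mathbf J(\ell)\cdot\boldsymbol\xi^\mu/\eta$ of an example obeys

$$
X_\mu(\ell+1)=\sigma X_\mu(\ell)+c_{\mu\nu(\ell)}/N,\qquad c_{\mu\nu}=T^\mu T^\nu\,\boldsymbol\xi^\mu\cdot\boldsymbol\xi^\nu.\tag{2}
$$

We define its *lifetime* as $\tau_\mu=N^{-1}\min\{\ell\ge0:X_\mu(\ell)\le0\}$, and write $n(t)$ for the number of examples with $\tau_\mu>t$. As in [4, 5] there are two averages. We use $\Pr_\Omega$ and $\langle\cdots\rangle_\Omega$ for the one over sampling paths at a fixed training set, and no subscript when the training set is averaged over as well.

Two functions are needed to state the result. The first describes the bias which the rest of the training set exerts on an example. With $y$ and $z$ independent standard Gaussians, and $T$ the label of $y$, put

$$
G(x)=\Pr\big[\rho Ty+z/\sqrt\alpha>x\big].
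$$

For $\rho\neq0$ let $\kappa$ be the probability that an example with very large $|y|$ has $\rho Ty>0$. Thus $\kappa=1-\lambda$ if $a<a_{\rm c2}$ or $a=\infty$, and $\kappa=\lambda$ if $a_{\rm c2}<a<\infty$. In terms of $H(x)=\Pr[z>x]$ we have, as $x\to\infty$,

$$
G(x)\sim\begin{cases}
2\kappa\,H\big(x/\sqrt{\rho^2+1/\alpha}\,\big)&\text{(I)}\quad\rho\ne0,\ \kappa>0,\\[4pt]
H(\sqrt\alpha\,x)&\text{(II)}\quad\rho=0,\\[4pt]
\sqrt{\dfrac2\pi}\,\dfrac{e^{-a^2/2}}{\alpha\rho x}\,H\big(\sqrt\alpha\,(x-\rho a)\big)&\text{(III)}\quad\lambda=0,\ a_{\rm c2}<a<\infty.
\end{cases}\tag{3}
$$

In case I the tail is dominated by large $|y|$, where $\rho Ty=|\rho y|$ with probability $\kappa$. In case III we have $\rho Ty\le\rho a$, and the tail is dominated by $|y|$ just below the edge $a$ of the wedge. The second function will turn out to be the mean lifetime at large bias $h$:

$$
m(h)=2\sqrt{\pi/\gamma}\;e^{\beta\gamma_{\rm E}}\,(2h)^{\beta-1}e^{h^2/\gamma},\qquad\beta=\frac1{\alpha\gamma},\tag{4}
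$$

where $\gamma_{\rm E}$ is Euler's constant. Let $h_t\sim\sqrt{\gamma\log t}$ be the large solution of $m(h_t)=t$, and define

$$
U(t)=\Gamma(1+\theta)\,G(h_t),\qquad
\theta=\begin{cases}\dfrac{\alpha\gamma}{2(1+\alpha\rho^2)}&\text{(I)},\\[8pt] \dfrac{\alpha\gamma}{2}&\text{(II, III)}.\end{cases}\tag{5}
$$

Our main result is the following. *Let $N\to\infty$ and $t\to\infty$ in any way such that $\log t=O(\log N)$. Then, for every fixed $k\ge1$,*

$$
\Pr[\tau_1>t,\dots,\tau_k>t]=(1+o(1))\,U(t)^k.\tag{6}
$$

Inserting (3) and (4) into (5) gives, with positive constants $A$ that are fixed by these formulae,

$$
U(t)\sim\begin{cases}
A\,t^{-\theta}(\log t)^{(\theta\beta-\theta-1)/2}&\text{(I, II)},\\[3pt]
A\,t^{-\theta}(\log t)^{-(2\theta+3)/4}\,e^{\alpha\rho a\sqrt{\gamma\log t}}&\text{(III)}.
\end{cases}\tag{7}
$$

In particular $U(wt)/U(t)\to w^{-\theta}$ for every $w>0$.

We prove (6) in three steps, dealing with the disorder, with the paths, and with their combination. The indices $i,j$ will run over $1,\dots,k$. The symbol $\tilde O$ hides powers of $\log N$, and an event is *overwhelming* if it fails with probability $O(N^{-K})$ for every $K$. Constants $C,c>0$ may change from line to line. We put

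$$
L=\log t,\qquad h_-=\tfrac12\sqrt{\gamma L},\qquad h_+=C_0\sqrt L,
$$

with $C_0$ a large constant.

The first step is to find the joint tail of the biases $h_i=p^{-1}\sum_{\nu>k}c_{i\nu}$. We use Zaitsev's theorem [12], in the form it takes when combined with Strassen's coupling theorem. Let $S$ be a sum of independent centred vectors in $\mathbb R^k$, each of norm at most $b$. Then for every $\epsilon>0$ it can be coupled to a centred Gaussian vector $S'$ of the same covariance so that $\Pr[|S-S'|>\epsilon]\le C_ke^{-\epsilon/(C_kb)}$. In particular, each $y^\mu$ can be coupled to a standard Gaussian with an error that is overwhelmingly $\tilde O(N^{-1/2})$.

We first check that $\mathbf v\equiv\langle T\boldsymbol\xi\rangle$ satisfies

$$
|\mathbf v-\rho\mathbf B|=O(N^{-1/10}).\tag{8}
$$

Smooth the piecewise constant function $\langle T|y\rangle$ within a distance $\epsilon=N^{-1/5}$ of its jumps, to obtain a bounded function $g$ with $|g''|\le C\epsilon^{-2}$. By Bessel's inequality and the Berry–Esseen theorem, this changes $\mathbf v$ by $O(\sqrt\epsilon)$. Taylor's formula gives $\langle g(y)\xi_l\rangle=B_l\langle g'(y)\rangle+O(B_l^2\epsilon^{-2})$. Hence $\langle g(y)\boldsymbol\xi\rangle$ is within $O(N^{-1/2}\epsilon^{-2})$ of a multiple of $\mathbf B$. Since the coupling gives $\mathbf v\cdot\mathbf B=\rho+\tilde O(N^{-1/2})$, (8) follows.

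Given the first $k$ examples, the vectors $(c_{1\nu},\dots,c_{k\nu})$ with $\nu>k$ are independent and identically distributed. Their first and second moments are $T^i\boldsymbol\xi^i\cdot\mathbf v$ and $c_{ij}$. By Hoeffding's inequality it is overwhelming that

$$
|c_{i\nu}|\le\sqrt N\log N\quad(\nu\ne i),\qquad\frac1{pN}\sum_{\nu>k}c_{i\nu}c_{j\nu}=\delta_{ij}+\tilde O(N^{-1/2}),\tag{9}
$$

and, using (8), that $T^i\boldsymbol\xi^i\cdot\mathbf v=\rho T^iy^i+\tilde O(N^{-1/10})$. Truncating the $c_{i\nu}$ at $\sqrt N\log N$ changes their moments by less than any power of $1/N$. We may therefore apply Zaitsev's theorem to $(h_1,\dots,h_k)$, conditionally on the first $k$ examples, with $b=\tilde O(N^{-1/2})$ and covariance $\delta_{ij}/\alpha+\tilde O(N^{-1/2})$. It shows that, overwhelmingly,

$$
h_i=\rho T^iy^i+z_i/\sqrt\alpha+\tilde O(N^{-1/10}),\tag{10}
$$

where the $z_i$ are standard Gaussians, independent of each other and of the first $k$ examples. We call a training set *regular* if (9) holds and all $|h_i|\le\log N$. Regularity is overwhelming.

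Now replace each $y^i$ by its Gaussian partner. This changes $T^iy^i$ by $\tilde O(N^{-1/2})$, unless $|y^i|$ is within $\tilde O(N^{-1/2})$ of $a$. For $h_-\le x\le h_+$, that strip contributes at most

$$
\tilde O(N^{-1/2})\,e^{Cx}H(\sqrt\alpha\,x)=o(G(x))
$$

to the probability of exceeding $x$. By (3), shifting $x$ by $\tilde O(N^{-1/10})$ changes $G(x)$ by a factor $1+o(1)$. Also $G(x)\ge N^{-C}$ in this range, so the failure of an overwhelming event is negligible. Hence, uniformly for $x_i\in[h_-,h_+]$,

$$
\Pr[h_1>x_1,\dots,h_k>x_k]=(1+o(1))\prod_iG(x_i).\tag{11}
$$

The second step concerns the paths. Fix a regular training set with all $h_i\le h_+$, and write $X=(X_1,\dots,X_k)$. The increments in (2) are independent, with cumulant function

$$
K(u)=\log\frac1p\sum_\nu e^{-\sum_iu_ic_{i\nu}/N}.
$$

The stationary state therefore has

$$
\Phi(u)\equiv\log\langle e^{-u\cdot X}\rangle_\Omega=\sum_{\ell\ge0}K(\sigma^\ell u)=K(u)+\Phi(\sigma u).\tag{12}
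$$

Let $u\in[-1,\log N]^k$. We expand the terms $\nu>k$ of $K$ to second order using (9), and use $c_{ii}=N$ in the other terms. This gives

$$
NK(u)=\sum_i\Big[-h_iu_i+\frac{u_i^2}2+\frac{e^{-u_i}-1}{\alpha}\Big]+|u|\,\tilde O(N^{-1/2}).
$$

The three terms represent the quenched bias, the sampling noise, and the repeated presentations of the example itself (compare [3, 4]). The series in (12) is now a Riemann sum, and

$$
\Phi(u)=\sum_i\phi(u_i;h_i)+\tilde O(N^{-1/2}),\qquad
\phi(u;h)=\frac{u^2-4hu}{4\gamma}-\beta\int_0^u\frac{1-e^{-u'}}{u'}\,du'.\tag{13}
$$

Taking $u_i=\pm1$ and the other components zero shows that $X_i(0)-h_i/\gamma$ is bounded in probability. Moreover $\Phi$ is convex, $\Phi(0)=0$, and $h_i=O(\sqrt{\log N})$ from above. So (13) implies

$$
\Phi(u)\ge\frac{\log N}{5\gamma}\,\max_iu_i\qquad\text{for }u\ge0\text{ with }\max_iu_i\ge\log N.\tag{14}
$$

We next use a multivariate version of a martingale introduced for Ornstein–Uhlenbeck processes by Hadjiev [13], and for autoregressive sequences by Novikov (see [14]). For $s_1,\dots,s_k>0$ put

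$$
F(x)=\int_{[0,\infty)^k}e^{-u\cdot x-\Phi(u)}\prod_is_iu_i^{s_i-1}du_i,\qquad
f_s(x;h)=\int_0^\infty e^{-ux-\phi(u;h)}\,su^{s-1}du.
$$

By (2) and (12), one step of the dynamics turns $e^{-u\cdot X-\Phi(u)}$, on average, into the same expression at $\sigma u$. Rescaling $u$ shows that $\sigma^{\ell\sum_is_i}F(X(\ell))$ is a martingale.

Let $\tau=\min_i\tau_i$ and $\delta=N^{-1/2}\log N$. If all $X_i(0)>0$, then by (9) all $X_i$ remain at least $-\delta$ up to and including step $N\tau$. The stopped martingale is thus bounded, and it tends to zero on $\{\tau=\infty\}$. Consequently

$$
F(X(0))=\big\langle\sigma^{N\tau\sum_is_i}F(X(N\tau))\,\big|\,X(0)\big\rangle_\Omega.\tag{15}
$$

By (13) and (14), for bounded $s_i$ and uniformly in $x_i\ge-\delta$,

$$
F(x)=(1+o(1))\prod_if_{s_i}(x_i;h_i)+o(1).\tag{16}
$$

The function $f_s$ decreases in $x$. We claim that for $h\in[h_-,h_+]$ and $s=r/(\gamma m(h))$, with $r>0$ fixed, we have uniformly

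$$
f_s(x;h)\to\begin{cases}1+r&-\delta\le x\le0,\\ 1&1\le x\le m(h)^2.\end{cases}\tag{17}
$$

On $0\le u\le1$ we have $|\phi|\le Chu$, so dropping $\phi$ changes the integral by at most $se^{Ch}\to0$. What remains of this part tends to one, because $s\log m(h)\to0$. On $u\ge1$ the integrand is concentrated at $u=2h+O(1)$, where the integral in (13) equals $\log u+\gamma_{\rm E}+o(1)$. Laplace's method gives

$$
\int_1^\infty u^{s-1}e^{-\phi(u;h)}du\sim\sqrt{4\pi\gamma}\;e^{\beta\gamma_{\rm E}}(2h)^{\beta-1}e^{h^2/\gamma}=\gamma\,m(h).
$$

This part therefore contributes $r+o(1)$ for $-\delta\le x\le0$, since $h\delta\to0$. For $x\ge1$ it contributes $O(m(h-\gamma)/m(h))=o(1)$. This proves (17).

Suppose now that the ratios $m(h_i)/t$ stay in a compact subset of $(0,\infty)$. We show that, uniformly,

$$
\Pr\nolimits_\Omega[\tau>t]=\exp\Big[-\sum_i\frac t{m(h_i)}\Big]+o(1).\tag{18}
$$

Fix $M$. With probability $1-o(1)$, two things hold throughout the first $NMt$ steps.

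First, $X_i\le t$ for all $i$. Indeed, the centred increments have variance $O(1/N)$, so by Kolmogorov's inequality their partial sums are $O(\sqrt{Mt})$ in probability. Summation by parts bounds the discounted sums in (2) by twice the largest partial sum.

Second, $X_i+X_j>1$ for all $i\ne j$. To see this, let $\Phi_{ij}(u)$ be the value of $\Phi$ when components $i$ and $j$ equal $u$ and the others vanish. Put

$$
F_{ij}(x)=\int_0^\infty e^{-ux-\Phi_{ij}(u)}su^{s-1}du,\qquad s=1/t.
$$

As before, $\sigma^{s\ell}F_{ij}(X_i(\ell)+X_j(\ell))$ is a non-negative martingale. Its initial value is bounded in probability, by (13), (14) and the fact that $X_i(0)=h_i/\gamma+O(1)$ in probability. On the other hand, the range $|u-h_i-h_j|\le1$ gives

$$
F_{ij}(1)\ge t^{-1}\exp\Big[\frac{(h_i+h_j)^2}{2\gamma}-O(\sqrt L)\Big]=t^{1-o(1)}.
$$

Since $F_{ij}$ is decreasing and $\sigma^{s\ell}\ge e^{-2\gamma M}$, the maximal inequality proves the assertion.

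Thus if $\tau\le Mt$, then up to an event of vanishing probability exactly one component of $X(N\tau)$ lies in $[-\delta,0]$, and the others lie in $[1,t]$. Choose $s_i=r/(\gamma m(h_i))$. By (16) and (17), $F(X(N\tau))$ then equals $1+r+o(1)$, and it never exceeds $(1+r)^k+o(1)$. Also $F(X(0))\to1$ in probability. On $\{\tau>Mt\}$ the discount factor in (15) is at most $e^{-cM}$. Letting $N\to\infty$ and then $M\to\infty$ in (15), we obtain

$$
\Big\langle\exp\Big[-r\tau\sum_i\frac1{m(h_i)}\Big]\Big\rangle_\Omega\to\frac1{1+r}\qquad\text{for every }r>0.
$$

This is the Laplace transform of a unit exponential variable, which proves (18).

We also need a bound for examples whose bias is too small. Apply (15)–(17) to a single example with $h_i\in[h_-,h_+]$, taking $r=1$ and writing $m=m(h_i)$. From any starting point in $(0,m^2]$ they give $\langle e^{-\tau_i/m}\rangle_\Omega\ge\frac12-o(1)$. The example is therefore lost within a time $m$ with probability at least $\frac12-e^{-1}-o(1)>\frac1{10}$. In the stationary state, (13) at $u=-1$ gives $\Pr_\Omega[X_i>m^2]\le e^{Ch_i-m^2}$, and $m\ge t^{1/5}$. Cutting $[0,t]$ into blocks of $\lceil Nm\rceil$ steps and using the Markov property, we find for every $K$ that

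$$
\Pr\nolimits_\Omega[\tau_i>t]\le C\exp\big[-ct/m(\max\{h_i,h_-\})\big]+O(t^{-K}).\tag{19}
$$

The case $h_i<h_-$ follows by adding $(h_--h_i)/N$ to every increment. This can only prolong the lifetime, and it replaces $h_i$ by $h_-$ in (13).

The third step is to average over training sets. Let $P=G(h_t)=t^{-\theta+o(1)}$. Irregular sets contribute $o(P^k)$ to the left side of (6). So do sets with some $h_i>h_+$, by (10), if $C_0$ is large enough. So do sets with some $h_i<h_-$, by (19) and $m(h_-)=t^{1/4+o(1)}$.

For the remaining sets put $w_i=m(h_i)/t$. The function $t\mapsto G(h_t)$ is regularly varying with index $-\theta$. By (11) and Potter's bound [15], the event $2^{-l-1}<\min_iw_i\le2^{-l}$ has probability at most $C\,2^{lk(\theta+1)}P^k$. On this event (19) bounds the survival probability by $Ce^{-c2^l}+O(t^{-K})$. Summing over $l$, the sets with $\min_iw_i\le\epsilon$ contribute a multiple of $P^k$ that tends to zero with $\epsilon$.

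On $\{\min_iw_i>\epsilon\}$, equation (11) shows that the law of $(w_1,\dots,w_k)$, divided by $P^k$, converges weakly to the finite measure $\prod_i\theta w_i^{-\theta-1}dw_i$. With (18), and letting $\epsilon\to0$, we arrive at

$$
\frac{\Pr[\tau_1>t,\dots,\tau_k>t]}{P^k}\to\Big[\int_0^\infty e^{-1/w}\,\theta w^{-\theta-1}dw\Big]^k=\Gamma(1+\theta)^k.\tag{20}
$$

This completes the proof of (6).

We now turn to its consequences. Since the examples are exchangeable, (6) says that the $k$-th factorial moment of $n(t)$ is asymptotic to $(pU(t))^k$. The surviving fraction is therefore self-averaging as long as many survivors are expected:

$$
\frac{n(t)}{pU(t)}\to1\quad\text{in probability, if }pU(t)\to\infty.
$$

If instead $pU(t)$ has a finite limit, $n(t)$ becomes Poissonian, even though all examples are driven by the same sampling path. Define $t_N$ by $pU(t_N)=1$. The time at which the last example is first misclassified then has a Fréchet law:

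$$
\Pr\big[\max_\mu\tau_\mu\le w\,t_N\big]\to\exp(-w^{-\theta}),\qquad t_N=N^{1/\theta+o(1)}.\tag{21}
$$

The exponent also measures how reproducible the set of survivors is. If training is repeated on the same examples along an independent path, the factor $e^{-1/w}$ in (20) is squared. The expected number of examples that survive both runs is thus asymptotically $2^{-\theta}$ times the number that survive one.

The same martingale solves the problem at finite times. Take $k=1$ and $s$ fixed in (15) and (16), and use (10) and (13). This gives

$$
\lim_{N\to\infty}\langle e^{-\gamma s\tau_1}\rangle=\Big\langle\frac{f_s(\max\{x,0\};h)}{f_s(0;h)}\Big\rangle,\tag{22}
$$

where $h=\rho Ty+z/\sqrt\alpha$ and, given $h$, the variable $x$ has $\log\langle e^{-ux}\rangle=\phi(u;h)$. The right side tends to one as $s\to0$, so it is the Laplace transform of a proper limiting lifetime distribution. The atom of this distribution at zero is the stationary training error. Since (6) allows $t$ to grow arbitrarily slowly, its tail is asymptotic to $U(t)$.

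It follows from (7) that *the mean of the limiting lifetime is finite if and only if $\theta>1$*. At $\theta=1$ the factors multiplying $1/t$ in (7) are eventually larger than $1/\log t$ in all three cases, so the mean is still infinite. There is thus a critical weight decay,

$$
\gamma_{\rm c}=2(\rho^2+1/\alpha)\quad\text{(I)},\qquad\gamma_{\rm c}=2/\alpha\quad\text{(II, III)},
$$

at which none of the single-time observables of [4, 5] is singular. The mechanism is that of Bouchaud's trap model [16]: activated times with an exponential tail of barriers, here $h^2$, and with $\gamma$ in the role of temperature.

We can now compare the two kinds of unrealizability. In case I, $\theta$ is the ratio of the sampling part $\eta^2/2\gamma$ to the frozen part $\eta^2(\rho^2+1/\alpha)/\gamma^2$ of the stationary value of $\mathbf J^2$ found in [5]. A narrow wedge, $a<a_{\rm c2}$, therefore has the same exponent as a noisy perceptron with the same $|\rho|$. A noiseless wide wedge does not. It has the exponent $\alpha\gamma/2$ of random labels for every finite $a>a_{\rm c2}$, because all examples far from the decision plane are labelled against the student's direction.

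Hence, for $\lambda=0$, the exponent jumps by a factor $1+2\alpha/\pi$ at $a=\infty$, where the training and generalization errors are continuous. For instance, with $\alpha=4$ and $\gamma=\frac12$, the last example is lost at time $N^{3.54\ldots+o(1)}$ for a realizable teacher, and at time $N^{1+o(1)}$ for any wide wedge. Adding any amount of output noise to such a wedge restores case I.

Finally, there is no corresponding power law for examples that are never learned. Under the conditions of (6), and for every $K$,

$$
\Pr\big[X_1(\ell)\le0\text{ for all }\ell\le Nt\big]=O(t^{-K}).\tag{23}
$$

Indeed, (13) gives $\Pr_\Omega[X_1\le h_1/\gamma-x]\le2e^{-\gamma x^2}$ for $0\le x=O(\sqrt L)$. Together with (10), this shows that outside an event of probability $O(t^{-K})$ we have $|h_1|\le C\sqrt L$, and $X_1\ge-C\sqrt L$ at all integer times up to $t$. In a unit interval the example is drawn exactly $q=\lceil C'\sqrt L\rceil$ times with probability at least $c(\alpha q)^{-q}=t^{-o(1)}$. These draws add at least $q\sigma^N$ to $X_1$. The other draws add a term with mean $O(\sqrt L)$ and bounded variance. For $C'$ large, Chebyshev's inequality shows that each interval ends with $X_1>0$ with conditional probability at least $t^{-o(1)}$, and (23) follows.

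Taking $t=N^\epsilon$ for any $\epsilon>0$, we conclude that with probability tending to one every example is classified correctly at some moment before time $N^\epsilon$. Through recycling, the student gets each example right at least once long before it has got each of them wrong.

To summarize, we have found the distribution of the lifetimes of training examples in on-line Hebbian learning, exactly for $N\to\infty$ and with sharp asymptotics up to all polynomial times. It has a power-law tail, whose exponent distinguishes a structurally mismatched teacher from a noisy one with the same order parameters. The corrections in (7) vary slowly, so simulations at moderate times should be compared with (22). Our proof relies on the linearity of the Hebbian rule, and we do not know whether the power law survives for error-driven rules. For the general formalisms of [1–3], equations (5) and (22) supply exact test quantities that depend on the whole history of the learning process.
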